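# A Tight Maintenance Guarantee for Feasibility Cuts in the Integrated Aircraft Routing and Crew Pairing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When Benders decomposition is applied to an explicit formulation of the integrated aircraft routing and crew pairing problem, its feasibility cuts come from a linear relaxation of aircraft routing. We determine the exact worst-case maintenance guarantee of these cuts. We consider a daily schedule in which the number of aircraft spending the night at each station is fixed, no leg is in the air at night, and overnight maintenance is required every $\gamma\ge2$ days. Any set of short connections that satisfies the cuts can be flown by a routing that repeats every $\gamma-1$ days and maintains each aircraft at least every $2\gamma-2$ days. A predefined family of cuts, separated by one maximum flow computation, gives the same guarantee. For every $\gamma\ge3$, both numbers are best possible. An interval of $2\gamma-3$ days cannot be guaranteed with any period, and no interval depending only on $\gamma$ can be guaranteed with a shorter period. For fixed $\gamma$, these two limits apply to all polynomial-time methods, unless P = NP.

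**Key Words:** aircraft routing; crew pairing; Benders decomposition; feasibility cuts; integrality gap; hardness of approximation.

## Introduction

Airlines usually build their plans in stages. Once the timetable and the aircraft types are fixed, the *aircraft routing problem* chains the flight legs into routes that bring every aircraft to maintenance at least once every $\gamma$ days. The *crew pairing problem* then covers the same legs with work sequences of minimum cost. The two problems interact through *short connections*, which a crew can make only by staying on its aircraft.

Cordeau et al. (2001) integrated the two problems by Benders decomposition. Mercier et al. (2005) placed the crews in the master problem, so that the aircraft subproblem returns only feasibility cuts. Klabjan et al. (2002) added plane-count constraints to the crew problem. Cohn and Barnhart (2003) used one column for each complete routing, and also proposed cuts that forbid minimally infeasible sets of short connections. Mercier (2007) compared the families of cuts, and showed that the predefined ones are Benders cuts and can be dominated by other Benders cuts.

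That comparison is made in the model of Cohn and Barnhart, whose subproblem is exact but whose columns are hard to generate. For larger instances, Mercier recommends an explicit formulation, with aircraft paths in the style of the string model of Barnhart et al. (1998). The cuts then come from a relaxation, and a crew solution may satisfy all of them without being flyable. This raises the two questions studied here. How far from flyable can such a solution be? Can any tractable family of cuts do better?

Earlier theory concerns exact feasibility. If each aircraft's sequence of legs within a day is fixed in advance, routing is polynomial for $\gamma\le4$ (Gopalan and Talluri (1998), Talluri (1998), Meunier et al. (2025)). Without this restriction, Meunier et al. (2025) proved that the finite-horizon problem is NP-complete for $\gamma\ge4$, and raised the case $\gamma\le3$. Pieńkosz and Kołtyś (2015) proved that decomposing an integral flow so as to minimize the longest path is strongly NP-hard. Bhaskar et al. (2025) give inapproximability results for min-max disjoint paths. There arcs may be left unused, whereas every leg must be flown. We know of no earlier bound on the maintenance interval that the string relaxation guarantees, and of no approximation threshold for this interval.

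We prove three main results. They concern daily schedules with fixed overnight positions, no leg in the air at night, and a maintenance limit counted in days.

1. Every set of short connections that satisfies the Benders cuts can be flown with maintenance every $2\gamma-2$ days, by a routing of period $\gamma-1$. A predefined family of cuts already ensures this (Theorem 4).
2. For $\gamma\ge3$, the Benders cuts do not guarantee an interval of $2\gamma-3$. For fixed $\gamma$, no polynomial-time method does, unless P = NP (Theorem 9).
3. For $\gamma\ge3$ and any period below $\gamma-1$, the Benders cuts guarantee no interval that depends only on $\gamma$. Again, neither does any polynomial-time method, unless P = NP (Theorem 10). This includes routings that repeat every day.

Thus Benders cuts can be stronger than a predefined family one cut at a time, and yet have exactly the same worst-case guarantee.

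Section 1 states the model, and Section 2 introduces the cuts and proves their guarantee. Section 3 develops the tools for the lower bounds, which are proved in Sections 4 and 5. Section 6 gives two further consequences. The lemmas are proved in Appendix A.

## 1 Mathematical Formulation

### 1.1 Schedules and routings

Let $L$ be a set of legs flown every day, where a day is the interval $[0,1]$. A leg starts at its origin at its departure time. It ends at its destination at a strictly later time, when the aircraft is ready to leave again. Both times lie in $(0,1)$.

Let $O$ be a set of *stays*, one for each aircraft. A stay is a night at a given station. It starts at time 1 and ends at time 0 of the next day. The stays are part of the data. They are supplied by the fleet assignment, and they are determined by the timetable when the fleet is as small as possible. A subset $B\subseteq O$ consists of *maintenance stays*, and the other stays are *ordinary*. Since $B$ is arbitrary, hangar capacities can be represented.

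The elements of $A=L\cup O$ are called *activities*. A pair $(a,a')$ of activities is a *connection* if $a'$ starts at the station where $a$ ends, and no earlier in the day. Let $J$ be the set of connections. A *day plan* is a subset of $J$ in which every activity appears once in first position and once in second position. We assume that a day plan exists.

A *routing* is a sequence $(\pi_t)_{t\in\mathbb Z}$ of day plans, where day $t$ lies between nights $t-1$ and $t$. It determines the itinerary of every aircraft. We say that a routing

- has *interval* $\Gamma$ if no aircraft spends $\Gamma$ consecutive nights in ordinary stays;
- has *period* $p$ if $\pi_{t+p}=\pi_t$ for all $t$, and is *daily* if it has period 1;
- *uses* a set $F\subseteq J$ if $F\subseteq\pi_t$ for all $t$.

The required interval is $\gamma\ge2$. Throughout the paper, $h=\gamma-1$.

### 1.2 Benders decomposition

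Let $S\subseteq J$ be the set of short connections, each of which joins two legs. Let $K$ be the set of pairings, with costs $c_k$. Write $K_\ell$ for the pairings that contain leg $\ell$, and $K_s$ for those that contain short connection $s$. The master problem minimizes $\sum_k c_k\xi_k$ subject to feasibility cuts and to

$$\sum_{k\in K_\ell}\xi_k=1\quad(\ell\in L),\qquad x_s=\sum_{k\in K_s}\xi_k\quad(s\in S),\qquad \xi\in\{0,1\}^K. \tag{1}$$

In any solution, $x$ is the incidence vector $x^F$ of a set $F\subseteq S$.

A *string* is a sequence of activities joined by connections that begins and ends with a maintenance stay. In between, it contains no maintenance stay and at most $h$ ordinary stays. Let $R$ be the finite set of strings, and let $b_{rj}$ be the number of occurrences of connection $j$ in string $r$. For given $x$, the subproblem is the linear system

$$z_j=\sum_{r\in R}b_{rj}y_r\quad(j\in J),\qquad y\ge0, \tag{2}$$

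$$\sum_{j=(a,\cdot)}z_j=\sum_{j=(\cdot,a)}z_j=1\quad(a\in A), \tag{3}$$

$$z_s\ge x_s\quad(s\in S). \tag{4}$$

Let $Q_\gamma$ be the set of vectors $x\ge0$ for which (2)–(4) is feasible. By Farkas' lemma, $Q_\gamma$ is the set of nonnegative vectors that satisfy all Benders feasibility cuts.

**Lemma 1** *If a routing with interval $\gamma$, periodic or not, uses $F\subseteq S$, then $x^F\in Q_\gamma$.*

## 2 A Predefined Family of Feasibility Cuts

### 2.1 Plane-count cuts and window cuts

We use the standard time-line network of one day. It has three kinds of nodes: one node for each leg, a morning node and an evening node for each stay, and the *events*. An event is a pair (station, time) at which some activity starts or ends. The arcs are as follows.

- An arc of capacity 1 goes from each leg or morning node to the event at which that activity ends.
- An arc of capacity 1 goes to each leg or evening node from the event at which that activity starts.
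- A ground arc goes from each event to the next event at the same station. Its capacity is the number of activities that have ended there so far that day, minus the number that have started.

Let $u_e$ be the capacity of arc $e$. The network is acyclic. Because a day plan exists, the capacities are nonnegative and are balanced at every event. Each connection $j=(a,a')$ corresponds to a unique path $W_j$ from the node of $a$ to the node of $a'$ whose inner nodes are events. Every path of this form corresponds to a connection.

**Lemma 2** *If $z\ge0$ satisfies (3), then $\sum_{j:\,e\in W_j}z_j=u_e$ for every arc $e$.*

The *plane-count cuts* are

$$\sum_{s\in S:\ e\in W_s}x_s\le u_e\qquad\text{for every arc }e. \tag{5}$$

For ground arcs, these are constraints of the type introduced by Klabjan et al. (2002). They ignore maintenance.

To account for maintenance, take $h$ copies of the network, one for each day $t=1,\dots,h$. Identify the evening node of each stay $o$ in one copy with its morning node in the next. This gives nodes $o_0,\dots,o_h$, one for each night. We call the result the *window network*, and write $W_{jt}$ for the copy of $W_j$ on day $t$.

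The *origins* are the nodes $o_0$ with $o\notin B$, and $q=|O\setminus B|$ is their number. The *destinations* are the nodes $o_t$ with $o\in B$ and $t\ge1$. A node set $U$ is *separating* if it contains all origins and no destination.

For such a set, let $u(U)$ be the total capacity of the arcs leaving $U$. Let $\mathrm{out}_{jt}$ and $\mathrm{in}_{jt}$ be the numbers of arcs of $W_{jt}$ that leave and enter $U$, and put

$$\omega_j(U)=\sum_{t=1}^h\min\{\mathrm{out}_{jt},\mathrm{in}_{jt}\}.$$

The *window cuts* are

$$\sum_{s\in S}\omega_s(U)\,x_s\le u(U)-q\qquad\text{for every separating set }U. \tag{6}$$

The idea is that $q$ aircraft must leave $U$ to be maintained, and a forced connection that leaves $U$ and comes back wastes part of the available capacity.

**Example 1** Let $\gamma=2$. There is one ordinary stay at station $X$ and one maintenance stay at station $M$. Legs 1, 3, 5 follow $X\to Y\to Y'\to X$, and legs 2, 4, 6 follow $M\to Y\to Y'\to M$. The two aircraft are on the ground together at $Y$ and again at $Y'$. Let $S=\{(1,3),(3,5)\}$, and let $U$ consist of all nodes at $X$ and the nodes of legs 1, 3 and 5. Then $u(U)=2$ and $q=1$, so the window cut is $x_{13}+x_{35}\le1$. It leaves the aircraft one opportunity to swap.

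### 2.2 Comparison with Benders cuts

**Proposition 3** *Every $x\in Q_\gamma$ satisfies (5) and (6).*

**Proof.** Let $(y,z)$ satisfy (2)–(4). The inequalities (5) follow from (4) and Lemma 2.

For every string $r$ and every occurrence of an ordinary stay in $r$, take the final part of $r$ that begins at this occurrence. Trace it in the window network from night 0, and give it weight $y_r$. It contains at most $h$ ordinary stays, so it is a path from an origin to a destination. By (3), these paths have total weight $q$.

Let $f_{jt}$ be the total weight of those paths that contain $W_{jt}$. A given occurrence of $j$ in a string is placed on day $t$ by at most one final part, namely the one that begins at the $t$-th stay counted backwards from that occurrence. Hence $0\le f_{jt}\le z_j$.

Each path leaves a separating set $U$ exactly once more than it enters it. Therefore

$$q=\sum_{j,t}f_{jt}(\mathrm{out}_{jt}-\mathrm{in}_{jt})\le\sum_{j,t}z_j\bigl(\mathrm{out}_{jt}-\min\{\mathrm{out}_{jt},\mathrm{in}_{jt}\}\bigr)=u(U)-\sum_j\omega_j(U)z_j,$$

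where the last step uses Lemma 2. Since $\omega_j(U)\ge0$, inequality (6) follows from (4). □

### 2.3 The maintenance guarantee

**Theorem 4** *Let $\gamma\ge2$ and $F\subseteq S$. If $x^F$ satisfies (5) and (6), and in particular if $x^F\in Q_\gamma$, then $F$ is used by a routing with interval $2\gamma-2$ and period $\gamma-1$. For any $F\subseteq S$, either such a routing or a violated cut can be found in time polynomial in $|A|$ and $\gamma$, with one maximum flow computation.*

**Proof.** The cuts (5) can be checked directly, so suppose that they hold. For each $s\in F$ and each day $t$, lower the capacities along $W_{st}$ by one, and add a *shortcut* of capacity 1 from the first node of $W_{st}$ to its last node. The capacities remain nonnegative by (5), and they remain balanced at every event.

The shortcut leaves a set $U$ exactly when $\mathrm{out}_{st}-\mathrm{in}_{st}=1$. This difference always lies in $\{-1,0,1\}$, so the operation lowers the capacity leaving $U$ by $\min\{\mathrm{out}_{st},\mathrm{in}_{st}\}$. A separating set therefore has capacity

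$$u(U)-\sum_{s\in F}\omega_s(U)$$

in the modified network. Compute an integral maximum flow from the origins to the destinations. If its value is less than $q$, a minimum cut gives a violated window cut.

Otherwise, since each origin has outgoing capacity 1, the flow consists of one path from each origin to a destination. Cut these paths at every node that is not an event. Each piece is a shortcut or a path $W_{jt}$. The unused capacity is integral and balanced at the events of an acyclic network, so it too decomposes into such pieces.

On each day, every leg or morning node has outgoing capacity 1, and every leg or evening node has incoming capacity 1. The pieces of day $t$ thus form a day plan $\pi_t$. It contains $F$, because every shortcut is a piece. Under $\pi_1,\dots,\pi_h$, an aircraft that spends night 0 in an ordinary stay follows its flow path, and is maintained by night $h$.

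Repeat these plans with period $h$. No aircraft then spends all the nights $ih,\dots,(i+1)h$ in ordinary stays, for any integer $i$. Any $2h$ consecutive nights contain such a block, so the routing has interval $2h=2\gamma-2$. □

Let $v(\Gamma)$ be the minimum cost of a crew solution whose short connections are used by some routing with interval $\Gamma$, of any period. Let $v_{\rm B}$ be the optimal value of (1) with all Benders cuts, and $v_{\rm W}$ its optimal value with the cuts (5) and (6). Infeasible problems have value $+\infty$. Lemma 1, Proposition 3 and Theorem 4 give the following.

**Corollary 5** *For every $\gamma\ge2$, we have $v(2\gamma-2)\le v_{\rm W}\le v_{\rm B}\le v(\gamma)$. For $\gamma=2$, both families of cuts are exact, and daily routings suffice.*

## 3 Constructing Hard Schedules

### 3.1 Route graphs

A *route graph* is an acyclic digraph, possibly with parallel arcs, whose nodes are of four kinds:

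- *sources*, with one leaving arc and no entering arc;
- *sinks*, with one entering arc and no leaving arc;
- *nights*, with one entering arc and one leaving arc;
- *transit nodes*, with equally many entering and leaving arcs.

The *length* of a path is its number of nights. Its *age* at an arc is the number of nights that it has passed before that arc.

A *decomposition* is a partition of the arcs into source–sink paths. A *fractional decomposition* gives nonnegative weights to source–sink paths so that every arc has total weight 1. In both cases, the *span* is the largest length of a path that is used.

A *grading* assigns an integer day to every arc, so that all arcs at a transit node have the same day and the day increases by one across each night. A *grading modulo $p$* is defined in the same way with days in $\mathbb Z/p\mathbb Z$.

**Lemma 6** *Let $H$ be a route graph with a fractional decomposition of span at most $h$. One can construct in polynomial time a schedule, with at most two legs for each arc of $H$, and a set $F\subseteq S$ with the following properties.*

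(a) *The schedule has a daily routing with interval $\gamma$, and $x^F\in Q_\gamma$.*

(b) *If $H$ has a decomposition of span at most $h$, then a daily routing with interval $\gamma$ uses $F$.*

(c) *Suppose that every decomposition of $H$ has span at least $\Gamma$. If $H$ has a grading, no routing with interval $\Gamma$ uses $F$. If $H$ has a grading modulo $p$, no routing with interval $\Gamma$ and period $p$ uses $F$.*

*Properties (b) and (c) can also be obtained with $S=F=\emptyset$.*

### 3.2 A crossing gadget

The gadget combines three known devices: the satisfiability reduction of Even et al. (1976), the grid of Garg et al. (1997), and the balancing of degrees by a third commodity (Vygen (1995)). Meunier et al. (2025) also balance degrees, and distinguish commodities by their maintenance histories. The new step is the amplification in Sections 4 and 5, which turns a single routing conflict into a long delay of maintenance.

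Let $\varphi$ be a formula in conjunctive normal form with $m\ge2$ clauses, each on three distinct variables. It has $n\le3m$ variables. For positive integers $d$ and $f$, the gadget $G(\varphi,d,f)$ is built as follows.

1. Create *junctions* $I_{v,i}$ for $0\le v\le n$ and $1\le i\le d$. Create nodes $X_{C,l}$ and $Y_{C,l}$ for each clause $C$ and $1\le l\le f$.
2. For each of the two literals of variable $v$, create a *grid*. It has rows $1,\dots,d$ from top to bottom, and one column for every pair $(C,l)$ such that $C$ contains the literal. Each *cell* of the grid is an arc with its own two end nodes.
3. Add arcs so that row $i$ becomes a path from $I_{v-1,i}$ to $I_{v,i}$ through its cells, from left to right. A row without cells is a single arc. Add arcs so that column $(C,l)$ becomes a path from $X_{C,l}$ to $Y_{C,l}$ through its cells, from top to bottom.
4. Add dangling arcs, called *ports*. A *lead input* enters each $I_{0,i}$, and a *lead output* leaves each $I_{n,i}$. A *follower input* enters each $X_{C,l}$, and a *follower output* leaves each $Y_{C,l}$.
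5. Add *spare inputs* at the nodes with too few entering arcs, and *spare outputs* at those with too few leaving arcs, until every node is balanced.

The gadget is acyclic and has $O(mdf)$ arcs. All its nodes are transit nodes. The tail of each cell has two leaving arcs, namely the cell and a spare output. Decompositions of the gadget consist of paths from inputs to outputs.

**Lemma 7** (a) *The gadget has a fractional decomposition in which every path joins two ports of the same kind (lead, follower or spare). If $\varphi$ is satisfiable, it has a decomposition with this property.*

(b) *Suppose that $\varphi$ is unsatisfiable and that a decomposition contains a path from a lead input to a lead output. Then there is a clause $C$ such that all but at most $3(d-1)$ of the paths starting at the follower inputs of $C$ end at spare outputs.*

### 3.3 Assemblies

An *assembly* is a route graph made of copies of gadgets for one formula $\varphi$. Each copy has three *nominal ages* in $\{0,\dots,h\}$, one for each kind of port.

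Some outputs are linked by paths to inputs of other copies, without creating a cycle. A link from nominal age $\alpha$ to nominal age $\alpha'\ge\alpha$ contains exactly $\alpha'-\alpha$ nights. All other ports are *free*. A free input of nominal age $\alpha$ is reached from its own source through $\alpha$ nights. A free output of nominal age $\alpha$ leads to its own sink through $h-\alpha$ nights.

**Lemma 8** *Every assembly has a fractional decomposition of span $h$. If $\varphi$ is satisfiable, it has a decomposition of span $h$.*

## 4 Optimality of the Interval

**Theorem 9** *Let $\gamma\ge3$.*

(i) *There are a schedule that has a daily routing with interval $\gamma$, and a set $F\subseteq S$ with $x^F\in Q_\gamma$, such that no routing with interval $2\gamma-3$ uses $F$.*

(ii) *For fixed $\gamma$, it is NP-hard to distinguish instances in which a daily routing with interval $\gamma$ uses $F$ from instances in which no routing with interval $2\gamma-3$ uses $F$. This also holds with $F=\emptyset$.*

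**Proof.** We use copies of $G(\varphi,1,1)$, which has one lead input and $m$ follower inputs. The copies are of two types.

| Nominal age | lead | follower | spare |
|---|---|---|---|
| Type I | $h-1$ | $h-2$ | $0$ |
| Type II | $1$ | $h$ | $0$ |

Start with one copy of type I, at depth 1. In every copy of type I at depth $i<h-1$, link each follower output, through one night, to the lead input of a new copy of type I at depth $i+1$. In every copy of type I, link each spare output, through one night, to the lead input of a new copy of type II. All other ports are free.

This assembly $H$ has $O(hm^{h+1})$ arcs. Its copies are linked as a tree, so it has a grading. We claim that if $\varphi$ is unsatisfiable, every decomposition of $H$ has span at least $2h-1$.

Fix a decomposition. Within a copy, call the path that enters by the lead input the *lead*, and the paths that enter by follower inputs the *followers*. In every copy, one of the following holds:

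- (A) the lead or a follower leaves by a spare output;
- (B) the lead leaves by a follower output, and a follower leaves by the lead output.

Indeed, suppose that (A) fails. By Lemma 7(b) with $d=1$, the lead does not take the lead output. The lead and the $m$ followers occupy all $m+1$ outputs that are not spare, and (B) follows.

Now suppose that the span is at most $2h-2$. Then no path reaches a free output with an age that exceeds the nominal age by $h-1$ or more.

Consider a copy of type II. Its followers have age $h$, and all its outputs are free. Case (B) is impossible, since a path of age $h$ would take an output of nominal age 1. Thus (A) holds. The path that takes the spare output has age at most $h-2$, so it is the lead. Hence the lead of every copy of type II has age at most $h-2$. Because of the night on the link, no path of age at least $h-2$ leaves a copy of type I by a spare output.

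Consider next a copy of type I whose lead has age at least $h-1$. Its followers have age $h-2$, so (A) is impossible, and the lead leaves by a follower output. The lead at depth 1 has age $h-1$. By induction, this same path is the lead of a copy at each depth $i\le h-1$, where it has age $h-2+i$. At depth $h-1$, it takes a free follower output with age $2h-3$. This exceeds the nominal age by $h-1$, a contradiction. The claim is proved.

Note that $2h-1=2\gamma-3$, and apply Lemmas 8 and 6. The formula consisting of all eight clauses on three variables gives (i). An arbitrary formula gives a polynomial reduction from 3-SAT, which proves (ii). □

Part (ii) applies to any family of cuts that is valid for daily routings with interval $\gamma$ and can be checked at binary points in polynomial time. Unless P = NP, no such family guarantees a shorter interval than the plane-count and window cuts.

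## 5 Optimality of the Period

The routing of Theorem 4 may use different connections on different days. We now show that this freedom is necessary, and that $\gamma-1$ is the shortest period for which a guarantee exists.

**Theorem 10** *There is an absolute constant $c$ such that the following holds for all $\Gamma\ge\gamma\ge3$.*

(i) *There are a schedule with at most $(c\gamma)^{3^\Gamma}$ legs that has a daily routing with interval $\gamma$, and a set $F\subseteq S$ with $x^F\in Q_\gamma$, such that no routing with interval $\Gamma$ and period at most $\gamma-2$ uses $F$.*

(ii) *For fixed $\gamma$ and $\Gamma$, it is NP-hard to distinguish instances in which a daily routing with interval $\gamma$ uses $F$ from instances in which no routing with interval $\Gamma$ and period at most $\gamma-2$ uses $F$. This also holds with $F=\emptyset$.*

**Proof.** Fix $p$ with $1\le p\le h-1$. Every gadget will have nominal ages $p+1$ for lead ports, $p$ for follower ports, and $0$ for spare ports.

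We define graphs $P_0,P_1,\dots$ recursively. The graph $P_i$ has $d_i$ dangling arcs, called *terminals*, which have nominal age $p$. The graph $P_0$ is a path from a source through $p$ nights to one terminal. To form $P_{i+1}$, take the gadget $G(\varphi,d_i,3d_i^2)$ and proceed as follows.

- Link the terminals of one copy of $P_i$ to the $d_i$ lead inputs, through one night each.
- For every clause, identify its $3d_i^2$ follower inputs with the terminals of $3d_i$ further copies of $P_i$.
- Treat the spare inputs and the lead outputs as free ports.
- Extend each spare output through $p$ nights. The resulting arcs and the follower outputs are the terminals of $P_{i+1}$.

Each $P_i$ has a grading modulo $p$ in which all terminals have the same day. For the inductive step, give the gadget day 0. Shift the gradings of the copies so that their terminals have day $-1$ on the lead side and day 0 on the follower side. The $p$ nights after a spare output return to day 0.

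We claim that if $\varphi$ is unsatisfiable, then in every decomposition of $P_i$ some path reaches a terminal with age at least $p+i$. This is clear for $i=0$. Consider a decomposition of $P_{i+1}$. It induces a decomposition of each copy of $P_i$, so some path reaches a lead input with age at least $p+i+1$. If this path leaves by a follower output or a spare output, we are done.

Otherwise it leaves by a lead output. Let $C$ be the clause given by Lemma 7(b). The $3d_i$ copies attached to $C$ supply $3d_i$ distinct paths of age at least $p+i$. At most $3(d_i-1)$ of them avoid the spare outputs. One of them therefore takes a spare output, passes $p\ge1$ more nights, and reaches a terminal with age at least $p+i+1$. This proves the claim.

Let $H_p$ be obtained from $P_{\Gamma-1}$ by leading each terminal to its own sink through $h-p$ nights. This is an assembly with a grading modulo $p$. If $\varphi$ is unsatisfiable, all its decompositions have span at least $p+\Gamma-1\ge\Gamma$. Apply Lemmas 8 and 6 to $H_p$, and take the disjoint union of the resulting schedules and sets $F$ over $p=1,\dots,h-1$. The union has the required routing properties.

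It remains to bound its size. Let $N_i\ge d_i$ be the number of arcs of $P_i$. Then

$$N_{i+1}\le(1+3md_i)N_i+O(\gamma md_i^3)\le MN_i^3,\qquad M=c_0\gamma m,$$

for an absolute constant $c_0\ge2$. Also $N_0\le M$. By induction, $N_i\le M^{(3^{i+1}-1)/2}$. The union has at most $2\gamma^2N_{\Gamma-1}\le M^{3^\Gamma}$ legs. The unsatisfiable formula with eight clauses gives (i). For fixed $\gamma$ and $\Gamma$ the size is polynomial in $m$, which gives (ii). □

For example, let $\gamma=3$. A crew solution that satisfies all Benders cuts can always be flown with interval 4 by alternating two day plans. With a single day plan, the interval may have to be $\Omega(\log\log|L|)$.

## 6 Two Further Consequences

### 6.1 Finite horizons

In the finite-horizon problem, each day $1,\dots,T$ has its own legs, and no leg is in the air at night. The initial positions of the aircraft are given, and they determine the stays of every night. The maintenance stays are specified, and all aircraft count as maintained on night 0.

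**Corollary 11** *For the finite-horizon problem with $\gamma\ge2$, one can in polynomial time either find a routing with interval $2\gamma-2$ or prove that none has interval $\gamma$. For fixed $\gamma\ge3$, it is NP-hard to distinguish instances that have a routing with interval $\gamma$ from those that have none with interval $2\gamma-3$.*

**Proof.** Build a window network for each block of days $ih+1,\dots,(i+1)h$ contained in the horizon. A routing with interval $\gamma$ gives, in each of these networks, a flow with one path from every origin to a destination. Conversely, if all these flows exist, complete them to day plans as in the proof of Theorem 4, and use arbitrary day plans on the remaining days. The same argument gives interval $2h$.

For the hardness, take the graded assembly of Theorem 9, with its days shifted to be positive. Use the schedule without a hub from the proof of Lemma 6, but fly each leg only on the day of its arc. Start with one aircraft at the base for each source, and let all stays at the base be maintenance stays. In any routing, the trips away from the base form a decomposition of the assembly. Every decomposition arises in this way. □

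In this model, feasibility is therefore polynomial for $\gamma=2$ and NP-complete for $\gamma=3$, which addresses the question of Meunier et al. (2025). The case $\gamma=3$ alone could also be obtained by removing one night from their reduction.

### 6.2 Integral flow decomposition

The next statement strengthens the NP-hardness result of Pieńkosz and Kołtyś (2015).

**Corollary 12** *Unless P = NP, no polynomial-time algorithm approximates within a constant factor the minimum length of the longest path in an integral path decomposition of a given acyclic flow. This holds with one unit of flow on every arc and lengths in $\{0,1\}$.*

**Proof.** Take $H_1$ from the proof of Theorem 10 with $\gamma=3$. Merge its sources, merge its sinks, and give length 1 exactly to the arcs that leave nights. The optimum is at most 2 if $\varphi$ is satisfiable, and at least $\Gamma$ otherwise. The constant $\Gamma$ is arbitrary. □

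## 7 Conclusion

For maintenance limits counted in days and fixed overnight positions, the Benders cuts of the string relaxation guarantee an interval of $2\gamma-2$ with a period of $\gamma-1$. Plane-count and window cuts give the same guarantee without column generation in the subproblem. For $\gamma\ge3$, neither number can be improved by generating more Benders cuts or, unless P = NP, by any other polynomial-time method.

These are worst-case statements, and we have not tested the window cuts on airline data. Two theoretical questions also remain open. We have no upper bound matching the $\Omega(\log\log|L|)$ gap for daily routings. Moreover, Theorem 4 does not cover limits on flying hours, or models in which the subproblem chooses where spare aircraft spend the night.

## Appendix A

**Proof of Lemma 1.** Cutting the itineraries at their maintenance stays divides them into strings. Let $y^T_r$ be the number of occurrences of string $r$ that lie within days $1,\dots,T$, divided by $T$. At most $2|O|$ occurrences of strings lie partly inside and partly outside these days, and strings have bounded length. The vector $y^T$ therefore satisfies (3), and (4) with $x=x^F$, up to an error $O(1/T)$. These vectors are bounded, and any limit point gives a solution of (2)–(4). □

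**Proof of Lemma 2.** For an arc incident with a leg or stay node, the statement is (3). Consider a ground arc that leaves an event at time $\tau$. It belongs to $W_{(a,a')}$ exactly when the connection is at that station, $a$ has ended by time $\tau$, and $a'$ has not started by time $\tau$. If $a'$ has started by then, $a$ has also ended. By (3), the total weight is the number of activities that have ended there by time $\tau$, minus the number that have started. This is $u_e$. □

**Proof of Lemma 6.** Let $k$ be the number of sources, which equals the number of sinks. Create the following stations:

- one base, with $k$ maintenance stays, representing all sources and sinks;
- a station with one ordinary stay for each night;
- a station without stays for each transit node;
- a hub without stays.

An arc whose head is a transit node becomes one leg between the corresponding stations. Any other arc becomes two legs, through the hub. Let $S$ be the set of connections at the hub, and let $F$ consist of the pairs of legs that come from a common arc.

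The day is organized in four phases. First, all legs leave the base and the night stations. Second, the transit stations are served in topological order, with all arrivals at a station preceding all its departures. Third, all legs into the hub end, and shortly afterwards all legs out of it start. Fourth, these last legs end.

At the base and at the night stations, an arriving leg can only be followed by a stay. By counting, every stay is then followed by a leg. Apart from the assignment of stays at the base, a day plan containing $F$ is thus exactly a choice, at each transit node, of a bijection between entering and leaving arcs.

Assign the maintenance stays bijectively to the sources, and also to the sinks. Every source–sink path of length at most $h$ then gives a string. The fractional decomposition gives a solution of (2)–(4) with $z_s=1$ for all $s\in F$, so $x^F\in Q_\gamma$. A decomposition of span at most $h$ gives a day plan containing $F$, whose daily repetition has interval $\gamma$. This proves (b).

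To finish (a), observe that the paths of the fractional decomposition have total weight $k$, so $H$ has at most $hk$ nights. Fix any bijections at the transit nodes. Every aircraft then reaches the hub once a day, and can continue from there to any stay. Hence every permutation of the stays is produced by some day plan. Choose a permutation with $k$ cycles, each containing one maintenance stay and at most $h$ ordinary stays. Its daily repetition has interval $\gamma$.

For (c), consider a routing that uses $F$, and assume that it has period $p$ in the case of a grading modulo $p$. At each transit node, take the bijection that the routing applies on the day assigned to that node's arcs. This is well defined in both cases. Since $H$ is acyclic, these bijections define a decomposition, which contains a path of length at least $\Gamma$.

Consider the aircraft that flies the first arc of this path on its assigned day, choosing any representative of that day in the modular case. By induction along the path, the aircraft flies each later arc on its assigned day, modulo $p$ in the modular case. It therefore spends at least $\Gamma$ consecutive nights in ordinary stays. This proves (c).

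Finally, omit the hub and represent every arc by a single leg, with the legs into the base and the night stations ending in the last phase. The proofs of (b) and (c) then apply with $S=F=\emptyset$. □

**Proof of Lemma 7.** (a) For each $i$, send half a unit from the $i$-th lead input along row $i$ of the grids of all positive literals. Send another half along row $i$ of the grids of all negative literals. From each follower input, send half a unit along each of two of its three columns.

These paths saturate the lead and follower ports, and put weight at most 1 on every arc. The remaining capacity is balanced at every node and vanishes on the lead and follower ports. It therefore decomposes into paths from spare inputs to spare outputs.

If $\varphi$ is satisfiable, fix a satisfying assignment. Send each lead along its row in the grids of the false literals, and each follower along its column in the grid of a true literal. These paths are arc-disjoint, and the remainder decomposes integrally.

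(b) Let $P$ be the given path. It cannot visit a node $X_{C,l}$, which is entered only by inputs, or a node $Y_{C,l}$, which is left only by outputs. Thus, for each variable, $P$ crosses one of the two grids from left to right, moving only right or down. Declare the literal of that grid false. Some clause $C$ has three false literals, so $P$ crosses all three grids that contain columns of $C$.

In each column of such a grid, $P$ uses a nonempty interval of cells. The row number of the highest of these cells is nondecreasing from left to right.

A path $P'$ from a follower input of $C$ enters one of the three grids at the top of a column. Whenever it reaches the tail of a cell used by $P$, it must end at the spare output there. From a cell strictly above $P$, a move to the right leads to a cell that is again strictly above $P$. A move down leads to a cell strictly above $P$ or to a cell of $P$.

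Hence $P'$ uses only cells strictly above $P$ in this grid, and in particular no cell of row $d$. It either ends at a spare output or leaves the grid on the right, in one of the rows $1,\dots,d-1$. The paths are arc-disjoint, so at most $d-1$ of them leave each of the three grids in this way. □

**Proof of Lemma 8.** Take the fractional decomposition of Lemma 7(a) in every copy, and process the copies in topological order. At each input, the arriving paths have total weight 1, and so do the paths of the copy that start there. Concatenate every such pair, with the product of the two weights. This preserves the total weight on every arc.

Within a copy, each path joins ports of equal nominal age. By induction, the age of a path at every port is the nominal age of that port, so every complete path has length $h$. If $\varphi$ is satisfiable, the same construction applied to the integral decompositions gives a decomposition. □
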